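# The Number of Smooth Pieces of the Optimum in Concave Problems with One Parameter, with an Application to Two-Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

We consider a maximization problem with $n$ variables, $l$ inequality constraints and one real parameter. The data are jointly concave and differentiable, the feasible sets are compact, and the Slater condition holds. We prove that the optimum is the minimum of at most $l(l-1)\cdots(l-n+1)$ differentiable concave functions of the parameter (at most $l!$ if $n\ge l$). For all $n$ and $l$ we construct a problem with $C^\infty$ data for which this number cannot be lowered. Even if arbitrary continuously differentiable pieces are admitted, $\sqrt{l!}$ of them can be necessary when $n=l+1$.

For two-stage problems of this kind with a scalar first-stage decision and $S$ scenarios, the exact bound is the $S$-th power of the deterministic one. With two parameters, finitely many pieces need not suffice, even for quadratic data.

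## I. Introduction

Kaňková [5] studies the optimum $\varphi$ of a parametric problem under three kinds of assumptions: differentiable constraints with independent gradients, the Slater condition, and joint concavity. She obtains continuity, concavity and the Lipschitz property of $\varphi$. Differentiability appears there only after integration with respect to an absolutely continuous distribution. We ask how much more is true when differentiability, the Slater condition and joint concavity hold together, without independence of the gradients and without a density.

In this situation the one-sided derivatives of $\varphi$ are given by Lagrange multipliers [3]. The decompositions into finitely many smooth pieces that we know of need more. Ralph and Dempe [7] assume $C^2$ data, a strong second-order condition and a constant rank condition. Jongen, Jonker and Twilt [4] treat generic one-parameter families. In these results the pieces correspond locally to sets of constraints.

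The question can also be read geometrically: how many smooth convex inequalities are needed after the variables have been eliminated? Kiselman [6] studied the projection of a single smooth convex body. Saunderson [10] gave obstructions to representations by products of smooth cones. They rest on a neighbourliness property which plane sets do not have.

We shall show that for one parameter finitely many pieces always suffice, with no second-order, rank or genericity assumption. The pieces correspond to *ordered* sets of constraints, and our main construction shows that the resulting factorial number is exact. We then treat two-stage problems and close with examples concerning the assumptions.

## II. Deterministic Models

### 1. FORMULATION OF THE PROBLEM

Let $n,l\ge1$, let $X$ be a compact subset of the Euclidean space $E_n$, and let $Y$ be a compact interval with non-empty interior. Let $F_0,F_1,\dots,F_l$ be real functions on an open convex set $G\supset X\times Y$. For $y\in Y$ put

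$$K(y)=\{x:(x,y)\in G,\ F_i(x,y)\ge0,\ i=1,\dots,l\},$$

$$\varphi(y)=\max\{F_0(x,y):x\in K(y)\}.\tag{1}$$

We assume that

(i) $F_0,\dots,F_l$ are concave and differentiable on $G$;

(ii) $K(y)\subset X$ for every $y\in Y$;

(iii) for every $y\in Y$ there is $x\in X$ with $F_i(x,y)>0$, $i=1,\dots,l$.

Condition (ii) corresponds to relation (5) of [5]. The function $\varphi$ is concave and upper semicontinuous on $Y$, hence continuous. A point $y\in\operatorname{int}Y$ is a *kink* if $\varphi'_+(y)<\varphi'_-(y)$. These two numbers then form a *kink pair*.

**Definition 1.** $N(\varphi)$ is the least number of differentiable concave functions on $E_1$ whose minimum equals $\varphi$ on $Y$. Further,

$$P(l,n)=\frac{l!}{(l-\min(n,l))!}.$$

### 2. SOME AUXILIARY ASSERTIONS

The first three lemmas serve the upper bound, and (i)–(iii) are assumed in them. Let $D$ be the set of one-sided derivatives of $\varphi$ at interior points of $Y$. For real $p$ put

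$$\varphi^*(p)=\max_{y\in Y}\,(\varphi(y)-py),\qquad L_p(y)=py+\varphi^*(p).$$

Let $\tau(p)$ be the family of all $I\subset\{1,\dots,l\}$ for which there are $\lambda_i\ge0$ with

$$F_0+\sum_{i\in I}\lambda_iF_i\le L_p\quad\text{on }G.\tag{2}$$

Every superset of a member of $\tau(p)$ is again a member.

**Lemma 1.**

a) $\{1,\dots,l\}\in\tau(p)$ for every $p\in D$, and $D$ is bounded.

b) For every $p$ we have $\tau(p')\subset\tau(p)$ whenever $p'$ is sufficiently close to $p$.

c) Let $p\in D$ and let $I$ be a minimal member of $\tau(p)$. Then $|I|\le n$. If $p,q$ is a kink pair, then $I\notin\tau(q)$.

**Proof.** Fix $y\in\operatorname{int}Y$ and an optimal $x$. With all functions evaluated at $(x,y)$, put

$$\Lambda=\Big\{\lambda\ge0:\ \lambda_iF_i=0\text{ for all }i,\ \ \nabla_xF_0+\sum\lambda_i\nabla_xF_i=0\Big\},\qquad \sigma(\lambda)=\partial_yF_0+\sum\lambda_i\partial_yF_i .$$

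By concavity, $\sigma(\lambda)$ is a supergradient of $\varphi$ at $y$ for every $\lambda\in\Lambda$. Conversely, let $p$ be a supergradient at $y$. Then $(x,y)$ locally maximizes $F_0-L_p$ under the constraints. By (iii) and the Kuhn–Tucker theorem, $p=\sigma(\lambda)$ for some $\lambda\in\Lambda$.

For any $\lambda\ge0$ the concave function $F_0+\sum\lambda_iF_i-L_p$ is non-negative at $(x,y)$. So it is non-positive on $G$ exactly when its value and gradient vanish there, that is, when $\lambda\in\Lambda$ and $\sigma(\lambda)=p$.

a) The first statement has just been proved. Let $y_*$ be the left end of $Y$. By (iii), some point $(\hat x,y_*-\varepsilon)\in G$ with $\varepsilon>0$ satisfies all constraints. Then (2) gives
$$F_0(\hat x,y_*-\varepsilon)\le\varphi(y)-p\,(y-y_*+\varepsilon),$$
so $D$ is bounded above. The right end of $Y$ gives a lower bound.

b) Let $p_r\to p$ and $I\in\tau(p_r)$. Evaluating (2) at a point given by (iii), we see that the multipliers are bounded. A convergent subsequence gives $I\in\tau(p)$. As there are finitely many sets $I$, b) follows.

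c) Let $p$ be a one-sided derivative at $y$, and take $\lambda$ from (2). By minimality $\lambda_i>0$ for all $i\in I$. Suppose that $\sum_{i\in I}\nu_i\nabla_xF_i=0$ with $\nu\ne0$. Then $\lambda+t\nu\in\Lambda$ as long as it is non-negative, in particular for small $t$ of both signs. Since $p$ is an end of the interval of supergradients, $\sigma(\lambda+t\nu)=p$ for all $t$. Moving $t$ until a coordinate vanishes contradicts minimality.

Thus the vectors $\nabla_xF_i$, $i\in I$, are independent. Hence $|I|\le n$, and $\lambda$ is the only element of $\Lambda$ supported in $I$. This gives $I\notin\tau(q)$. □

**Lemma 2.** $D$ is covered by at most $P(l,n)$ compact subsets of $\overline D$, none of which contains a kink pair.

**Proof.** By Lemma 1b), the sets $Z_m=\{p:|\tau(p)|\ge m\}$, $m=1,\dots,2^l$, are closed. Let $p\in D$. Whenever $Z_m\neq\emptyset$, choose a point $p_m\in Z_m$ nearest to $p$.

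Put $I_0=\{1,\dots,l\}$ and define $I_1\supset I_2\supset\cdots$ successively. If $Z_m\ne\emptyset$ and $I_{m-1}\in\tau(p_m)$, let $I_m$ be a minimal member of $\tau(p_m)$ contained in $I_{m-1}$. Otherwise let $I_m=I_{m-1}$.

Since $p_1=p$, we have $|I_1|\le n$. So we can choose a sequence $\pi(p)$ of $\min(n,l)$ distinct indices which has every $I_m$, $m\ge1$, as a (possibly empty) initial segment. For each of the $P(l,n)$ sequences $\pi$, let $C_\pi$ be the closure of $\{p\in D:\pi(p)=\pi\}$.

We claim that for $q\in C_\pi\cap D$ some initial segment of $\pi$ is a minimal member of $\tau(q)$. Put $m=|\tau(q)|$ and take $p\in D$ close to $q$ with $\pi(p)=\pi$. For $r\le m$ we have $q\in Z_r$, hence $|p_r-q|\le2|p-q|$. Therefore $\tau(p_r)\subset\tau(q)$, with equality for $r=m$. By induction $I_0,\dots,I_{m-1}\in\tau(q)$. So $I_m$ is minimal in $\tau(q)$, which proves the claim.

Suppose that $C_\pi$ contains a kink pair $q,q'$, with corresponding segments $I,I'$. These are comparable, say $I\subset I'$. Then $I'\in\tau(q)$, contrary to Lemma 1c). □

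The next lemma is a one-dimensional case of differentiable concave interpolation (cf. [1]). We include a direct proof.

**Lemma 3.** Let $C\subset\overline D$ be a non-empty compact set containing no kink pair. Then there is a differentiable concave function $\psi$ on $E_1$ such that $\psi\ge\varphi$ on $Y$ and $\psi\le L_p$ for all $p\in C$.

**Proof.** First, $\varphi^*$ is not affine on any interval $[a,b]$ with $a<b$ in $C$. Otherwise all lines $L_p$, $p\in[a,b]$, touch $\varphi$ at one point $y$. If $y$ is an end of $Y$, then $D\subset(-\infty,a]$ or $D\subset[b,\infty)$, which is impossible. If $y$ is interior, then $[a,b]\subset[\varphi'_+(y),\varphi'_-(y)]$. The interior of the latter interval misses $\overline D$, so $a,b$ is a kink pair.

We define $\chi$ on $Q=[\min C,\max C]$. On $C$ put $\chi=\varphi^*$. On a component $(a,b)$ of $Q\setminus C$, let $c$ be the chord of $\varphi^*$. The function $c-\varphi^*$ is concave, vanishes at the ends and is positive inside. So for a small $\gamma>0$ we can put
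$$\chi(p)=c(p)-\gamma(p-a)(b-p)\ge\varphi^*(p).$$

The function $\chi$ has a supporting line at every point. At a point of $C$ take one of $\varphi^*$. At $p\in(a,b)$ take the tangent of the parabola. This tangent is at least $\varphi^*$ at $p$ and at most $\varphi^*$ at $a$ and $b$, so by convexity it is at most $\varphi^*\le\chi$ outside $(a,b)$.

Hence $\chi$ is convex and lower semicontinuous. It is strictly convex, since an interval on which it is affine would lie in $C$. Put
$$\psi(y)=\min_{p\in Q}\,(py+\chi(p)).$$
The supergradients of $\psi$ at $y$ are exactly the minimizers [9, Theorem 23.5], and the minimizer is unique. So $\psi$ is differentiable. Both inequalities follow from the definition of $\chi$. □

Now we prepare the lower bounds. We shall prescribe affine pieces of the data near countably many points and join them smoothly. (Smooth convex interpolation is also the source of the counterexamples in [2].)

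Fix a convex non-decreasing $C^\infty$ function $\theta$ with $\theta(v)=0$ for $v\le-1$ and $\theta(v)=v$ for $v\ge1$. Put $\theta_\rho(v)=\rho\,\theta(v/\rho)$.

**Definition 2.** A *chain* is a finite sequence of *members* $(z_r,A^r)$, $r=1,\dots,M$, where $z_r=(x_r,y_r)\in E_n\times E_1$ and $A^r=(A^r_0,\dots,A^r_l)$ consists of affine functions. We require that each difference $A_i^r-A_i^{r+1}$ is either identically zero or has the *proper signs*: it is negative at $z_1,\dots,z_r$ and positive at $z_{r+1},\dots,z_M$.

The gap between two consecutive members is *free* if all its $l+1$ differences are non-zero. The two ends of the chain count as free gaps. The chain is *ordered* if $y_1<\dots<y_M$.

To each non-zero difference we attach a width $\rho_{ir}>0$, smaller than its absolute value at each of $z_1,\dots,z_M$. The *functions of the chain* are

$$F_i=A_i^1-\sum_r\theta_{\rho_{ir}}\big(A_i^r-A_i^{r+1}\big),\tag{3}$$

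where the sum runs over the non-zero differences. They are concave and $C^\infty$. Near $z_r$ the sum telescopes and $F_i=A_i^r$. Hence $F_i\le A_i^r$ everywhere.

A member $(z,A)$ can be *duplicated*, that is, replaced by several consecutive members with the same $A$ and with points sufficiently close to $z$. This does not change (3).

**Lemma 4.** Let a chain be deformed so that $z_r(\varepsilon)\to z_r$ and $A^r(\varepsilon)\to A^r$ as $\varepsilon\downarrow0$. Suppose that each zero difference either stays zero or becomes $\varepsilon(H+o(1))$, where $H$ is affine and has the proper signs at $z_1,\dots,z_M$. Then for small $\varepsilon$ we obtain a chain in which the non-zero differences remain non-zero. With suitable widths, its functions converge to the original ones, with all derivatives, uniformly on bounded sets.

**Proof.** The sign and width conditions are finitely many strict inequalities. We keep the old widths. To a new difference we attach the width $\varepsilon\rho$, where $0<\rho<\min_r|H(z_r)|$. Its term in (3) is $\varepsilon\,\theta_\rho(H+o(1))$, which tends to zero with all derivatives. □

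**Definition 3.** Let $\{1,\dots,l\}$ be the disjoint union of $I,J,W$, where $J\neq\emptyset$ and $k=|I|\le n-1$. Let $V$ be the linear span of the functions $A_i$, $i\in I$. The pair $(z,A)$ is a *node of type $(I,J)$ with line $L$* if $\partial A_j/\partial x_1>0$ for all $j\ge1$ and the following conditions hold.

(a) There is an affine function $s$ such that $s$ and the $A_i$, $i\in I$, vanish at $z$ and have independent $x$-gradients, and
$$A_j\in\gamma_js+V,\quad\gamma_j>0\qquad(j\in J).$$

(b) If $k\le n-2$, there is an affine function $t$ vanishing at $z$, with $x$-gradient independent of those in (a), such that
$$A_j\in\gamma_jt+\beta_js+V,\quad\gamma_j>0\qquad(j\in W).$$
If $k=n-1$, then $A_j(z)>0$ for $j\in W$.

(c) $L$ is an affine function of $y$ alone, and for every $j\in J$ there are positive numbers $\lambda_i^j$ with
$$A_0+\sum_{i\in I\cup\{j\}}\lambda_i^jA_i=L.$$

In words, the constraints in $I$ are already in the basis, those in $J$ are tied for the next place, and those in $W$ wait for a later place. Reducing (c) modulo $V$ shows that $\mu=\lambda_j^j\gamma_j>0$ does not depend on $j$.

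For a node at $z=(x_0,y_0)$ we write $\eta=y-y_0$. By independence, we can prescribe the values of $\eta,s,t$ while keeping $A_i=0$ for $i\in I$. We denote by $[\eta,s,t]$ such a point, chosen to depend affinely on these values, with $[0,0,0]=z$. The last entry is ignored if $k=n-1$. For small $|d|$, the pair $([d,0,0],A)$ is a node of the same type with the same line.

Given an affine function $h$ of $y$, the *shear* of a member $((x',y'),A)$ is

$$A_0\mapsto A_0-\varepsilon h,\qquad A_j\mapsto A_j-\varepsilon\frac{\partial A_j}{\partial x_1}h\quad(j\ge1),\qquad x'\mapsto x'+\varepsilon h(y')e_1,\tag{4}$$

where $e_1$ is the first unit vector. This is the substitution of $x-\varepsilon h(y)e_1$ for $x$, followed by the addition of a multiple of $h$ to $A_0$. So it takes a node to a node of the same type and changes its line by $O(\varepsilon)$.

We call an operation at a member of an ordered chain *small* if it has two properties. First, it leaves the other members unchanged, keeps the chain ordered and keeps free gaps free. Secondly, the new points can be taken arbitrarily close to the given one, and the change of the functions (3) arbitrarily small in any prescribed $C^r$ norm on any prescribed ball.

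**Lemma 5.** Let an ordered chain contain a node $(z,A)$ of type $(I,J)$ with line $L$. The following operations are small, and the lines of the new nodes can be taken arbitrarily close to $L$. In a) and b), $d>0$ is any sufficiently small number.

a) *Copying.* If a gap next to the node is free, we can insert in it, at $|\eta|=d$, a node of the same type with both gaps free.

b) *Splitting.* Let both gaps be free, and let $J$ be partitioned into non-empty sets $J_-,J_+$. We can replace the node by three members $(z^-,A^-)$, $(z^0,A^0)$, $(z^+,A^+)$ at $\eta=-d,0,d$. The outer ones are nodes of types $(I,J_\pm)$ whose lines $L^\pm$ have different slopes. The middle one satisfies
$$A_j^0(z^0)\ge0\quad(j\ge1),\qquad A_0^0(z^0)=L^-(y_0)=L^+(y_0).\tag{5}$$

c) *Descent.* Let both gaps be free, $J=\{j\}$, $k\le n-2$ and $W\ne\emptyset$. We can replace the node by a node of type $(I\cup\{j\},W)$ at the same point.

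**Proof.** The inequalities $\partial A_j/\partial x_1>0$ survive all small deformations.

a) By symmetry, suppose that the right gap is free. Duplicate the node at $z$ and $[d,0,0]$, and apply (4) to the second member with $h=\eta-d/2$. The new differences are positive multiples of $\varepsilon h$, so Lemma 4 applies.

b) Let first $k\le n-2$. Duplicate the node at $[-d,0,0]$, $z^0=[0,0,d]$ and $[d,0,0]$. Choose $C>0$ with $C\gamma_j>2|\beta_j|$ for all $j\in W$. Choose $\kappa>0$ with $\kappa|t|<2|\eta|$ at all the other members. Put

$$s^\pm=s\mp\varepsilon\eta,\qquad t^\pm=t-C\varepsilon(\pm\eta-d/2),\qquad z^\pm=[\pm d,\ \varepsilon d,\ C\varepsilon d/2].$$

Then $s^\pm$ and $t^\pm$ vanish at $z^\pm$. Leave $A_0$ and the $A_i$, $i\in I$, unchanged, and define the other functions as follows.

| | $A_j^-$ | $A_j^0$ | $A_j^+$ |
|---|---|---|---|
| $j\in J_+$ | $A_j+\varepsilon\gamma_j(\eta+\kappa t^-)$ | $A_j-\varepsilon\gamma_j\eta$ | $A_j-\varepsilon\gamma_j\eta$ |
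| $j\in J_-$ | $A_j+\varepsilon\gamma_j\eta$ | $A_j+\varepsilon\gamma_j\eta$ | $A_j+\varepsilon\gamma_j(-\eta+\kappa t^+)$ |
| $j\in W$ | $A_j+\gamma_j(t^--t)+\beta_j(s^--s)$ | $A_j$ | $A_j+\gamma_j(t^+-t)+\beta_j(s^+-s)$ |

After division by $\varepsilon$, the new non-zero differences to the left of $z^0$ tend to
$$\gamma_j(2\eta+\kappa t)\quad(j\in J_+),\qquad C\gamma_j(\eta+d/2)+\beta_j\eta\quad(j\in W),$$
and those to the right of $z^0$ tend to
$$\gamma_j(2\eta-\kappa t)\quad(j\in J_-),\qquad C\gamma_j(\eta-d/2)+\beta_j\eta\quad(j\in W).$$

The functions listed for $J_\pm$ have the proper signs by the choice of $\kappa$, because $t=d$ at the middle point and $t=0$ at $[\pm d,0,0]$. Those listed for $W$ are increasing functions of $\eta$, with zeros in $(-d,0)$ and $(0,d)$ respectively. So Lemma 4 applies.

Modulo $V$, the function $A_j^\pm$ equals $\gamma_js^\pm$ for $j\in J_\pm$. It equals $\varepsilon\kappa\gamma_jt^\pm+\gamma_js^\pm$ for $j\in J_\mp$, and $\gamma_jt^\pm+\beta_js^\pm$ for $j\in W$. This gives (a) and (b). Condition (c) holds with the old multipliers and $L^\pm=L\mp\varepsilon\mu\eta$. Finally, (5) follows from $\eta=s=0$ and $t=d$ at $z^0$.

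If $k=n-1$, take $z^0=z$ and $z^\pm=[\pm d,\varepsilon d]$, and use the middle column of the table for all three members. No new non-zero difference appears. At $z^\pm$, a function with $j\in J_\mp$ has the value $2\varepsilon\gamma_jd>0$, and those with $j\in W$ remain positive. The rest is as before.

c) Replace $A_0$ by $A_0-\varepsilon t$; Lemma 4 applies. The new space $V'$ is spanned by $V$ and $s$, and $t$ takes the role of $s$. For $j'\in W$ we have $t-A_{j'}/\gamma_{j'}\in V'$. Hence (c) holds with the same line, the multiplier $\varepsilon/\gamma_{j'}$ for $j'$, and the old multipliers changed by $O(\varepsilon)$. The new set $W$ is empty, so (b) holds with any admissible choice of a new $t$. □

The next lemma is needed only for pieces which are not concave. A *tilted node* arises from a node with $k\le n-2$ by adding $\gamma_jb_j\eta$ to $A_j$ for all $j\notin I$, with arbitrary real $b_j$. The identity (c) then has the right-hand side $L+\mu b_j\eta$. Shears preserve tilted nodes. Descent applies to them, with the same proof, when $J=\{j\}$ and $b_j=0$.

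**Lemma 6.** Let an ordered chain contain a tilted node $(z,A)$ of type $(I,J)$ with $k\le n-3$ and a free right gap. Let $J'$ consist of those $j\in J$ for which $b_j$ is least. By a small operation we can insert in that gap a tilted node of type $(I,J')$, with both gaps free and with $b_j=0$ on $J'$. If $W=\emptyset$, the new member is an ordinary node. The same holds on the left, with "greatest" in place of "least".

**Proof.** Adding a multiple of $\eta$ to $s$, and adjusting $L$ and the $b_j$, we may assume that $b_j=0$ on $J'$ and $b_j>0$ on $J\setminus J'$. Let $w$ be an affine function vanishing at $z$, with $x$-gradient independent of those of $s$, $t$ and the $A_i$, $i\in I$.

Duplicate the member at $z$ and at a nearby point $z'$ where $\eta=s=t=0$ and $w=d>0$. We deform the second member three times by Lemma 4, fixing each parameter before the next deformation. Until the last deformation, $z'$ is kept on the set where $s$ and the $A_i$, $i\in I$, vanish.

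First, $H=w-d/2+C\eta$ has the proper signs for large $C$. Subtract $\delta\gamma_jH$ from $A_j$ for $j\in W$. Move $z'$ by $O(\delta)$, keeping $\eta=0$ and $w=d$, so that $t'=t-\delta H$ vanishes there.

Secondly, $t'(z)=\delta d/2$, so $H'=\delta d/4-t'+C'\eta$ has the proper signs for large $C'$. Put $b=1/\varepsilon-C'$ and $\eta_1=\delta d/(4b)$. Then $\eta_1>0$ is of order $\varepsilon$, and
$$\eta-\varepsilon H'=\varepsilon\big(t'+b(\eta-\eta_1)\big).$$
Subtract $\varepsilon\gamma_jb_jH'$ from $A_j$ for $j\in J\setminus J'$. For $j\in W$, where the differences are already non-zero, subtract the constant $\gamma_jb_j\eta_1$. Move $z'$ by $O(\varepsilon)$ to a point with $t'=0$ and $\eta=\eta_1$. Modulo $s$ and $V$, the functions are now
$$\gamma_j\big(t'+b_j(\eta-\eta_1)\big)\quad(j\in W),\qquad\varepsilon\gamma_jb_j\big(t'+b(\eta-\eta_1)\big)\quad(j\in J\setminus J').$$
The remaining functions are unchanged, so we have a tilted node of type $(I,J')$. If $W=\emptyset$, it is an ordinary node, with $t'+b(\eta-\eta_1)$ in the role of $t$.

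Thirdly, the shear (4) with $h=\eta-\eta_1/2$ makes the gap between $z$ and $z'$ free. □

All constructions start from the chain with the single member

$$z=0,\qquad A_0=-x_1,\qquad A_1=\dots=A_l=x_1.\tag{6}$$

This is a node of type $(\emptyset,\{1,\dots,l\})$ with line $0$. We perform a sequence of steps, each consisting of finitely many small operations, and keep all points in the region $|x|<1$, $|y|<1$. A member is *permanent* if no later step changes it.

**Lemma 7.** Suppose that the $r$-th step changes the functions (3) by less than $2^{-r-1}$ in the $C^r$ norm on the ball of radius $r+1$ about the origin. Then there are $C^\infty$ functions $F_0,\dots,F_l$ satisfying (i)–(iii), with $G=E_n\times E_1$, $Y=[-1,1]$ and a ball $X$, such that
$$F_i\le A_i,\qquad F_i(z)=A_i(z)\tag{7}$$
for every permanent member $(z,A)$. The line of a permanent node supports $\varphi$ at $y_0$. So does each line $L+\mu b_j\eta$, $j\in J$, of a permanent tilted node.

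**Proof.** The functions converge to concave $C^\infty$ functions satisfying (7). For $j\ge1$ we have $F_j(e_1,y)\ge1/2$ on $Y$, which gives (iii). Now subtract $\theta(|x|^2-3)$ from $F_1$. This preserves concavity, (iii) and (7), and it bounds the feasible sets, which gives (ii). By (c) and (7), each of the lines majorizes $\varphi$. Equality holds at $y_0$, since $z$ is feasible and $F_0(z)=L(y_0)$. □

### 3. ASSERTIONS

**Theorem 1.** If (i)–(iii) hold, then $N(\varphi)\le P(l,n)$. In particular $N(\varphi)\le l!$ for any number of variables.

**Proof.** Apply Lemma 3 to each non-empty set given by Lemma 2. All the resulting functions majorize $\varphi$ on $Y$. For $y\in\operatorname{int}Y$, the slope $p=\varphi'_+(y)$ lies in one of the sets, and the corresponding function satisfies $\psi(y)\le L_p(y)=\varphi(y)$. Equality at the ends of $Y$ follows by continuity. □

**Corollary 1.** A function on $Y$ is the optimum of some problem satisfying (i)–(iii) if and only if it is the minimum of finitely many differentiable concave functions on $E_1$. Its kinks then form a finite union of discrete sets, hence a nowhere dense set.

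**Proof.** If $\varphi=\min_a\psi_a$, maximize $x\in E_1$ subject to $x\le\psi_a(y)$ for all $a$ and $x\ge\min\varphi-1$. The converse is Theorem 1. At each kink some difference $\psi_a-\psi_{a'}$ vanishes with non-zero derivative, and such zeros are isolated. □

Now we show that Theorem 1 cannot be improved, however smooth the data are.

**Theorem 2.** For all $n,l\ge1$ there is a problem with $C^\infty$ data satisfying (i)–(iii) on $Y=[-1,1]$ for which $N(\varphi)=P(l,n)$. The same number of differentiable concave pieces is necessary on every subinterval $Y'$ with $0$ in its interior.

**Proof.** The case $l=1$ is trivial. For $n\ge l$ we have $P(l,n)=P(l,l-1)$, and idle variables can be added before the final subtraction in Lemma 7. So let $n\le l-1$.

Give a node of type $(I,J)$ the weight
$$v(I,J)=|J|\,\frac{(l-|I|-1)!}{(l-n)!}.$$
The node (6) has weight $P(l,n)$. Splitting divides the weight between the two new nodes. Descent preserves it, because there $|W|=l-|I|-1$. Call a node *terminal* if $|I|=n-1$ and $|J|=1$; its weight is $1$. Both (6) and every node produced by descent have $|J|\ge2$.

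Declare (6) permanent. A step treats one permanent non-terminal node. We copy it, and then split the copy if $|J|\ge2$, or apply descent to the copy if $|J|=1$. The resulting members become permanent, and the resulting nodes are called *successors* of the treated node. Every permanent node has a free gap at all times, so the step is always possible.

Arrange the steps so that every permanent non-terminal node is treated infinitely often. In the $r$-th step, make the new points and lines differ from those of the treated node by less than $2^{-r}$, and satisfy the hypothesis of Lemma 7. Let $\varphi$ be the resulting optimum. By Lemma 7, (5) and concavity, every splitting gives

$$\varphi=L^-\ \text{ on }[y_0-d,y_0],\qquad\varphi=L^+\ \text{ on }[y_0,y_0+d].\tag{8}$$

Let $\varphi=\min(\psi_1,\dots,\psi_N)$ on $Y'$, with differentiable concave $\psi_a$. For a line $L$ put
$$T(L)=\{a:\psi_a\le L\text{ on }Y'\}.$$
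A strict inequality $\psi_a(y)>L(y)$ persists under small changes of $L$. Hence

$$T(L')\subset T(L)\quad\text{for all }L'\text{ sufficiently close to }L.\tag{9}$$

We prove that $|T(L)|\ge v(I,J)$ for every permanent node over $\operatorname{int}Y'$. A successor has a larger $I$, or the same $I$ and a smaller $J$, so we may use induction starting from the terminal nodes.

A terminal node was produced by splitting. By (8), $\varphi=L$ on an open subinterval of $Y'$. Some $\psi_a$ touches $\varphi$ at a point of this subinterval. Its tangent there is $L$, so $a\in T(L)$.

For a non-terminal node, take a step treating it so late that the new members lie over $\operatorname{int}Y'$ and (9) applies to the new lines. If $|J|=1$, the successor has the same weight, and the claim follows. If $|J|\ge2$, then $T(L^-)\cup T(L^+)\subset T(L)$. These two sets are disjoint, because by (8) a function lying between $\varphi$ and $\min(L^-,L^+)$ has a kink at the middle point. Therefore
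$$|T(L)|\ge v(I,J_-)+v(I,J_+)=v(I,J).$$

For the node (6) we obtain $N\ge P(l,n)$. Theorem 1 gives the reverse inequality. □

**Corollary 2.** Let $l\ge2$. The function of Theorem 2 with $n=l-1$ is not the optimum of any problem satisfying (i)–(iii) with fewer than $l$ constraints, whatever the number of variables.

**Proof.** Otherwise Theorem 1 would give $l!\le(l-1)!$. □

Theorem 2 counts concave pieces. Growth faster than exponential persists for arbitrary continuously differentiable pieces. We write $m!!=m(m-2)(m-4)\cdots$, with $0!!=1!!=1$.

**Theorem 3.** For every $l\ge2$ there is a problem with $C^\infty$ data, $l$ constraints and $n=l+1$ variables, satisfying (i)–(iii) on $Y=[-1,1]$, with the following property. If $\psi_1,\dots,\psi_N$ are continuously differentiable and $\varphi(y)\in\{\psi_1(y),\dots,\psi_N(y)\}$ for every $y\in Y$, then
$$N\ge l!!\ge\sqrt{l!}\,.$$

**Proof.** We describe how to *settle* a tilted node which has both gaps free and $b_j=0$ on $J$. Put $m=l-|I|$. By Lemma 4, slight changes of the $b_j$ are small operations.

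1. If $|J|\ge2$, change the $b_j$ slightly so that they take exactly two values on $J$, and make the member permanent. Later, infinitely many members are to be inserted on each side of it by Lemma 6. Each of them is settled as soon as it is inserted.

2. If $|J|=1$ and $m\ge4$, apply descent, after which $W=\emptyset$. Make the $b_j$ pairwise distinct, and make the member permanent. Later, infinitely many members are to be inserted on its right by Lemma 6. Each of them is an ordinary node with $|J|=1$. We at once apply descent to it, obtaining a node with $|J|=l-|I|=m-2$, and settle that node.

3. If $|J|=1$ and $m\le3$, make the member permanent.

Throughout, $m\ge2$, so $|I|\le n-3$. Settle (6), and schedule all the required insertions so that the inserted points converge to the respective permanent points and Lemma 7 applies. In case 1 the permanent member has two different supporting lines, so it lies over a kink.

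For $y\in\operatorname{int}Y$ put
$$T_\pm(y)=\{a:\psi_a(y)=\varphi(y),\ \psi_a'(y)=\varphi'_\pm(y)\},\qquad T(y)=T_+(y)\cup T_-(y).$$
Some $\psi_a$ agrees with $\varphi$ along a sequence decreasing to $y$, so $T_+(y)\ne\emptyset$. As $y'\downarrow y$, both derivatives $\varphi'_\pm(y')$ tend to $\varphi'_+(y)$. Hence $T(y')\subset T_+(y)$ for all $y'>y$ close to $y$. The analogous statement holds on the left. At a kink, $T_+(y)$ and $T_-(y)$ are disjoint.

We claim that settling a node of type $(I,J)$ produces a permanent member with
$$|T(y)|\ge|J|\,(m-2)!!.$$
We use induction on $m$ and, for fixed $m$, on $|J|$. In case 3 the bound is $1$. In case 2 the members on the right give $(m-2)(m-4)!!=(m-2)!!$. In case 1 the left and right members carry the two parts of $J$, and their bounds add because $y$ is a kink.

For (6) we get $N\ge l\,(l-2)!!=l!!$. Finally, $l!=l!!\,(l-1)!!\le(l!!)^2$. □

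**Remark 1.** For arbitrary continuously differentiable pieces and unrestricted $n$, Theorems 1 and 3 place the worst case between $\sqrt{l!}$ and $l!$. We have not determined its exact value.

## III. Stochastic Models

### 1. FORMULATION OF THE TWO-STAGE PROBLEM

Let the first-stage decision $u$ range over a compact interval $U$. Let $\xi$ take the values $1,\dots,S$ with positive probabilities $\alpha_1,\dots,\alpha_S$. For each scenario $\sigma$, let $\varphi(u,\sigma)$ be the optimum of a problem (1) with parameter $u$, $n$ variables and $l$ constraints. The first stage maximizes
$$\Phi(u)=\mathbf E\,\varphi(u,\xi)=\sum_{\sigma=1}^S\alpha_\sigma\,\varphi(u,\sigma).$$
The differentiability theorems of [5] need a density and do not apply here. We shall find exactly how many smooth concave pieces $\Phi$ can require.

### 2. PIECES OF THE FUNCTION $\mathbf E\,\varphi(u,\xi)$

**Theorem 4.** If (i)–(iii) hold in every scenario, then $N(\Phi)\le P(l,n)^S$. For all $n,l,S$ and all positive probabilities, equality holds for some such problem with $C^\infty$ data and $U=[-1,1]$.

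**Proof.** By Theorem 1, $\varphi(\cdot,\sigma)=\min_a\psi_{\sigma a}$ with at most $P(l,n)$ pieces. So $\Phi$ is the minimum of the functions $\sum_\sigma\alpha_\sigma\psi_{\sigma a_\sigma}$ over all choices $(a_1,\dots,a_S)$. This proves the inequality.

For equality we may again assume $n\le l-1$. We build $S$ chains with the same $y$-coordinates, each starting from (6). A *joint node* is an $S$-tuple of nodes over the same $y$. Its line is $\sum\alpha_\sigma L_\sigma$, and its weight is the product of the $S$ weights. It is terminal if all its components are terminal. A gap is free if it is free in every chain.

To treat a non-terminal joint node, copy all its components to the same side with the same $d$. Choose a non-terminal component of the copy, and apply splitting or descent to it as in Theorem 2. In the case of splitting, duplicate each of the other components at $[-d,0,0]$, $[0,0,0]$ and $[d,0,0]$, with $d$ small enough for all chains. The successors are then the two outer tuples.

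The weight is again divided by splitting and preserved by descent, and terminal joint nodes arise only from splitting. Schedule the steps as in Theorem 2 and apply Lemma 7 to each chain.

At a splitting, the optimum of the chosen scenario satisfies (8). Every other optimum equals its own line on all of $[y_0-d,y_0+d]$. Hence $\Phi$ satisfies (8) with the two joint lines, and their slopes differ. The counting argument of Theorem 2 used only (8), (9) and the rules for the weights. It therefore gives $N(\Phi)\ge P(l,n)^S$. □

### 3. EXAMPLES

**Example 1.** Let $y_1,y_2,\dots$ be the rational points of $Y=[-1,1]$, and put
$$\varphi_0(y)=-\sum_r2^{-r}|y-y_r|.$$
This function is concave and Lipschitz, as in Theorem 3 of [5]. Its kinks are dense, so by Corollary 1 it is not the optimum of any problem satisfying (i)–(iii).

It does occur if (iii) is omitted. Let $B=\{(x,y):y\in Y,\ -3\le x\le\varphi_0(y)\}$, and take $F_0=x$ and $F_1=-\operatorname{dist}^2((x,y),B)$. Both functions are concave and differentiable, and the optimum is $\varphi_0$.

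It also occurs with countably many scenarios. Maximize $x$ subject to $x\le u-\xi$, $x\le\xi-u$ and $x\ge-3$, where $\xi=y_r$ with probability $2^{-r}$. Then $\Phi=\varphi_0$.

**Example 2.** Theorem 1 does not extend to two parameters. The following problem is in the spirit of Robinson's example of a non-Lipschitz solution [8]. For $(y_1,y_2)\in[-1,1]^2$, maximize $x_2$ subject to
$$x_2\le-y_1-(x_1-y_2)^2,\qquad x_2\le y_1-(x_1+y_2)^2,\qquad x_2\ge-3.$$
The data are jointly concave, the feasible sets are uniformly bounded, and $(0,-5/2)$ is a Slater point. We have
$$\varphi(y_1,y_2)=-y_2^2-\min_{x_1}\big(x_1^2+|y_1-2x_1y_2|\big).$$
In the region $|y_1|<2y_2^2$ this equals $-y_2^2-y_1^2/(4y_2^2)$. Along the curve $y_1=2cy_2^2$ with $|c|<1$, we get $\partial\varphi/\partial y_1=-c$. So $\nabla\varphi$ has infinitely many limits at the origin.

Suppose that near the origin $\varphi$ agrees at each point with one of finitely many continuously differentiable functions $\psi_a$. The interiors of the closed sets $\{\varphi=\psi_a\}$ then have a dense union there. By continuity, $\nabla\varphi$ equals one of the $\nabla\psi_a$ at every point of the region near the origin. This allows only finitely many limits, a contradiction.
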